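# Linear Programs with Nonlinear Constraints That Diverge Only on Noncomputable Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a loop with rational linear conditions and a rational linear update runs forever on some real input, then it does so on an algebraic input. Xia and Zhang [20] allowed polynomial conditions, and whenever their algorithm reports nontermination there is again an algebraic witness. In this paper we ask whether a nonterminating loop of their kind must have an algebraic, or at least a computable, witness. The answer is no. First, we construct a loop that tests whether, at every large scale, one of three real numbers is close to a rational with small denominator. Second, for every nonempty effectively closed class of binary sequences, we construct a nonterminating loop all of whose witnesses compute a member of the class. Hence some loop terminates on all computable inputs but not on all real inputs. Finally, for non-strict conditions, we determine which fields closed under relative computability can replace the reals as the domain of inputs.

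## 1 Introduction

The usual way to refute termination is to exhibit an input on which the program runs forever. We call such an input a *witness*. For the loop
$$\mathtt{P_0}:\qquad \mathbf{while}\ (BX>b)\ \{X:=AX\}$$
with rational data, the analysis of Tiwari [18] and Braverman [3] yields a witness in a number field whenever a real one exists; see also [13]. Algebraic witnesses also suffice for nondeterministic linear constraint loops [19].

Xia and Zhang [20] studied the loop
$$\mathtt{P_1}:\qquad \mathbf{while}\ (P(X)>0)\ \{X:=AX\},$$
where $A$ is a rational matrix and $P$ is a finite list of polynomials over $\mathbb Q$. They also considered the variant $\mathtt{P_1'}$ with "$\ge$" for "$>$". They call a loop terminating over a ring $R$ if it has no witness with coordinates in $R$, and they treat $R=\mathbb Z$ and $R=\mathbb R$. We consider the rings in between. *Is termination of $\mathtt{P_1}$ over $\mathbb R$ the same as termination over the real algebraic numbers? If not, do the computable reals suffice?*

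The known procedures suggest a positive answer. The algorithm of [20] obtains its witnesses from semi-algebraic systems with algebraic coefficients. So do the procedures for compact guards [12, 5]. The set of all witnesses need not be semi-algebraic even for linear conditions [6], but there it contains an algebraic point if it is nonempty.

Systems with only noncomputable infinite behaviours are known elsewhere, for example tilings [11] and Turing machines started from arbitrary configurations [7]. Those systems branch on their data. In $\mathtt{P_1}$ the orbit has a closed form, and nothing evaluated in the guard is fed back into the state. Moreover, there is no initial condition of the kind used for the undecidability result in [9], so any finite part of an execution can be discarded.

A class $\mathcal C\subseteq\{0,1\}^{\mathbb N}$ is *effectively closed* if some machine reading an infinite binary sequence halts exactly on the sequences outside $\mathcal C$. Our contributions are the following.

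1. For every nonempty effectively closed $\mathcal C$ we construct a nonterminating loop, of either form $\mathtt{P_1}$ or $\mathtt{P_1'}$, all of whose witnesses compute a member of $\mathcal C$ (Theorem 2).
2. It follows that termination over the computable reals does not imply termination over $\mathbb R$ (Corollary 1).
3. A subfield of $\mathbb R$ closed under relative computability gives the same terminating loops $\mathtt{P_1'}$ as $\mathbb R$ if and only if it contains a real of PA degree (Corollary 2).

Several ingredients are classical: Padé approximation of logarithms [1, 14], Khintchine's successive construction of singular vectors [10], Ruzsa's covering lemma [17], J. Robinson's use of quadratic forms to bound valuations [15], and the restarting of a counter machine [2]. We prove the versions we need or state them precisely.

The paper has four further sections. Section 2 codes a class by rational points on a sphere. Section 3 builds a loop that tests rational approximability. Section 4 gives the main construction and proves it correct. Section 5 concludes.

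## 2 Coding a Class by Rational Points

**Definition 1.** A *loop* is a pair $(P,A)$. Its *strict version* is $\mathtt{P_1}$ and its *weak version* is $\mathtt{P_1'}$. A variable is *constant* if the update leaves it unchanged. A real vector *computes* a sequence if some algorithm produces the sequence from rational approximations to the vector of any requested accuracy.

**Notation 1.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the distance to $2\pi\mathbb Z$. For a rational vector $r$, $\operatorname{den} r$ is its least common denominator and $\operatorname{ord} r$ is its vector of $2$-adic valuations. Constants in $O(\cdot)$ and $\ll$ may depend on the loop and its input, but not on the scale or stage under discussion. The index $b$ ranges over $\mathbb Z/3$.

**Lemma 1.** *Let $\mathcal C$ be effectively closed. There is a relation $c\to c'$ on some $\mathbb Z^D$, defined by conjunctions and disjunctions of linear inequalities over $\mathbb Z$, such that:*

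1. *$c\to c'$ implies $c,c'\ge0$ and $c'_1=c_1+1$;*
2. *if $\mathcal C\neq\emptyset$, there is a run $c^0\to c^1\to\cdots$ with $|c^j|\ll2^j$;*
3. *every infinite run, whatever its first state, computes a member of $\mathcal C$.*

*Proof.* Take a deterministic counter machine $M$ that reads one bit on request and halts exactly on the sequences outside $\mathcal C$. A state consists of a step counter $c_1$, a configuration of $M$, and integers $f,n,w,p,r$, all nonnegative. Each transition increments $c_1$ and is of one of two kinds.

- If $f\ge1$ and $M$ has an instruction to execute, it executes it, $f$ decreases by one, and $n,w,p$ are kept. A requested bit $\beta$ is taken from $r$ by $r=2r'+\beta$. If no bit is requested, $r'=r$.
- If $f=0$, then $M$ is reset, $n'=f'=n+1$, $p'=2p$, and $w'=r'\in\{w,w+p\}$.

Item 1 is clear. For item 2, start with $f=n=w=r=0$ and $p=1$. After the $n$-th reset let $w$ hold the first $n$ bits of a member of $\mathcal C$, lowest bit first. At most $n$ bits are read before the next reset, so $M$ never halts.

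For item 3, note that an infinite run has infinitely many resets. After $i$ resets $2^i$ divides $p$, so the lowest $i$ bits of $w$ are final. The run therefore computes the sequence of final bits. If $M$ halted on that sequence, the run would be blocked after a sufficiently late reset. ∎

**Lemma 2.** *There are integer polynomials $G_1,G_2$, positive on $\mathbb R_{>0}^{2D}$, such that $G=G_1/G_2$ is at most $1/2$ on $[1,2]^{2D}$ and the following hold for $\rho,\rho'\in\mathbb Q_{>0}^D$.*

1. *If $G(\rho,\rho')^2+|y|^2=1$ for some $y\in\mathbb Q^3$, then $\operatorname{ord}\rho\to\operatorname{ord}\rho'$.*
2. *If $\operatorname{ord}\rho\to\operatorname{ord}\rho'$ and $\rho,\rho'\in[1,2]^D$, there is such a $y$ with $\operatorname{den}y\le\operatorname{den}G(\rho,\rho')$.*

*Proof.* A linear inequality in the valuations says that some monomial $2^{a_0}\prod\rho_i^{a_i}\prod(\rho_i')^{a_i'}$, with integer exponents, has $\operatorname{ord}\ge0$. For nonzero rationals,
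$$\operatorname{ord}(\alpha^2+\alpha\beta+\beta^2)=2\min(\operatorname{ord}\alpha,\operatorname{ord}\beta).$$
This expresses conjunction. Inverting the arguments and the value expresses disjunction. We obtain a subtraction-free rational function $F$ with $\operatorname{ord}F(\rho,\rho')\ge0$ if and only if $\operatorname{ord}\rho\to\operatorname{ord}\rho'$. Let $G$ be $2F^3$ divided by a large odd integer.

A sum of four integer squares is divisible by $8$ only if all four integers are even. So the coordinates of a rational point on the unit sphere in $\mathbb R^4$ have $\operatorname{ord}\ge-1$. Thus $1+3\operatorname{ord}F\ge-1$, which proves item 1.

In item 2 we have $G=a/q$ in lowest terms, with $a$ even and $q$ odd. The positive integer $q^2-a^2$ is $1$ modulo $4$, so it is a sum of three squares by Legendre's theorem. ∎

## 3 A Loop Testing Rational Approximability

**Definition 2.** A real number is *$(t,\Lambda)$-approximable* if it lies within $e^{-t}$ of a rational with denominator at most $e^{t/\Lambda}$.

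**Theorem 1.** *There are a constant $\kappa$ and a loop $\mathtt{Test}$, whose variables include three constant variables $x_0,x_1,x_2$, with the following properties.*

1. *In any witness of the weak version, for every large $t$ some $x_b$ is $(t,5)$-approximable.*
2. *If for every large $t$ some $x_b$ is $(t,\kappa)$-approximable, then $(x_0,x_1,x_2)$ extends to a witness of the strict version.*

In both statements $b$ may depend on $t$.

The loop asks a rotation of a torus to avoid thin shrinking boxes. Avoidance forces approximate integer relations among the angles to lie near certain subspaces built from the $x_b$. If some $x_b$ is nearly rational, a few relations generate all that are needed. Otherwise the required relations generate more than the angles admit.

### 3.1 Choose the Rotations

**Lemma 3.** *Let $J$ be a set of $d$ positive integers and let $\gamma>0$. For every large integer $B$, the angles $\varphi_j=2\arctan(j/B)$, $j\in J$, satisfy*
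$$|m_*+m\cdot\varphi|\gg|m|^{-d-\gamma}\qquad(m_*\in\mathbb Z,\ 0\ne m\in\mathbb Z^J).\tag{1}$$

*Proof.* Put $w(s)=\prod_{j\in J}(s-j^2)$. For $n\ge1$ and a real polynomial $g$ of degree at most $d$, define
$$Q_g(s)=\frac{4^ns^{1/2}}{n!}\frac{d^n}{ds^n}\big(s^{n-1/2}w^ng\big).$$
This multiplies the coefficient of $s^l$ in $w^ng$ by the positive integer $4^n\binom{n+l-1/2}{n}$. For smooth $f$ and $j\in J$, integration by parts gives
$$\int_0^{j^2}Q_gf\,s^{-1/2}ds=\frac{(-4)^n}{n!}\int_0^{j^2}s^{n-1/2}w^ng\,f^{(n)}ds.\tag{2}$$

Let $\Delta=\operatorname{lcm}(1,\dots,2(n+1)d)$ and $q=\Delta Q_g(-B^2)$. Since $\varphi_j=B\int_0^{j^2}s^{-1/2}(s+B^2)^{-1}ds$, we have
$$\Delta B\int_0^{j^2}\frac{Q_g(s)}{s+B^2}s^{-1/2}ds=q\varphi_j-p_j,\qquad p_j=\Delta B\int_0^{j^2}\frac{Q_g(-B^2)-Q_g(s)}{s+B^2}s^{-1/2}ds.$$
For $g=1,s,\dots,s^d$ the numbers $q,p_j$ are integers. By (2), with $C$ depending only on $J$,
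$$|q|\le C^nB^{2(n+1)d},\qquad|q\varphi_j-p_j|\le C^nB^{-2n}.$$

These $d+1$ vectors $(q,p)$ are linearly independent. Otherwise some $g\ne0$ has $q=0$ and $p=0$. Then $Q_g/(s+B^2)$ is a nonzero polynomial of degree less than $(n+1)d$. On each $[0,j^2]$, with weight $s^{-1/2}$, it is orthogonal to $1$. By (2) it is also orthogonal to $(s+B^2)f$ whenever $\deg f<n$. So it is orthogonal to all polynomials of degree at most $n$ on each of the $d$ intervals between consecutive points of $\{0\}\cup\{j^2:j\in J\}$. It then has $n+1$ zeros inside each interval, which is too many.

Given $(m_*,m)$, take the least $n\ge1$ with $d|m|(C/B^2)^n\le1/2$. For one of the $d+1$ vectors, the integer
$$qm_*+p\cdot m=q(m_*+m\cdot\varphi)-m\cdot(q\varphi-p)$$
is nonzero, so $|q|\,|m_*+m\cdot\varphi|\ge1/2$. This gives (1) with exponent $\log(CB^{2d})/\log(B^2/C)$, which tends to $d$ as $B\to\infty$. ∎

**Lemma 4.** *Suppose $\varphi\in\mathbb R^d$ is any vector satisfying (1), with $\gamma\ge0$. For $T\ge1$ and $y\in\mathbb R^d$ there is $(m_*,m)\in\mathbb Z^{d+1}$ with $|m-y|\ll T^{1+\gamma}$ and $|m_*+m\cdot\varphi|\ll T^{-d+\gamma}$, uniformly in $y$.*

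*Proof.* The points $(m/T,\,T^d(m_*+m\cdot\varphi))$ form a lattice of covolume $1$. By (1), its first minimum is $\gg T^{-\gamma/d}$. By Minkowski's second theorem, its last minimum is $\ll T^\gamma$. So it has a point within $O(T^\gamma)$ of $(y/T,0)$. ∎

Now fix $\varepsilon=1/200$ and $\eta=1/2000$. Choose $k_0$ with $\eta(1+\eta)^{k_0}\ge2$, and put
$$k_1=4000,\qquad k=3k_0k_1,\qquad L=40k,\qquad d=2^Lk,\qquad\kappa=2L/\eta.$$
Fix $B$ so that (1) holds with $\gamma=\eta/4$ for every nonempty subset of $\{1,\dots,d+400\}$, with its own cardinality in place of $d$. Each $e^{i\varphi_j}=(B+ij)/(B-ij)$ defines a rotation with rational entries.

Inequality (1) says nothing about relations modulo $2\pi$. We control these by discarding a few angles.

**Lemma 5.** *For every large $T$ there is $J\subset\{1,\dots,d+400\}$ of size $d$ such that no nonzero $m\in\mathbb Z^J$ satisfies both $|m|\le T^{1-\varepsilon}$ and $\|m\cdot\varphi\|\le T^{1-d}$.*

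*Proof.* Suppose $401$ independent vectors of $\mathbb Z^{d+400}$ satisfy both inequalities. For each of them, $m\cdot\varphi$ is close to $2\pi m_0$ for an integer $m_0$ with $|m_0|\ll T$. By the pigeonhole principle, a nontrivial integer combination with coefficients $O(T^{1/400})$ cancels the $m_0$. It gives $m\neq0$ with $|m|\ll T^{399/400}$ and $|m\cdot\varphi|\ll T^{2-d}$. This contradicts (1), because $\frac{399}{400}(d+401)<d-2$.

So the solutions span a space of dimension at most $400$. Some coordinate subspace of dimension $d$ meets this space only in $0$. ∎

### 3.2 The Test Loop

Let $V_0=\mathbb R^k$ have an orthonormal basis indexed by the triples $(b,\sigma,\nu)$, where $\sigma\in\mathbb Z/k_0$ and $1\le\nu\le k_1$. Let $\pi_b$ be the projection onto the coordinates with first index $b$. Put $V_{l+1}=V_l\oplus V_l$, so that $V_L=\mathbb R^d$, and let $\pi_b$ act on every summand.

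We use eight *letters*, each denoting an injection $V_l\to V_{l+1}$:
$$e_1(y)=(y,0),\qquad e_2(y)=(0,y),\qquad f_b(y)=(y,\pi_by),\qquad g_b(y)=(y,x_b\pi_by).$$
For a word $w$, let $E_w$ be the composition of its letters, with the rightmost applied first. A word $a$ of length $L$ is called *full*, and gives $E_a:V_0\to\mathbb R^d$.

**Loop** $\mathtt{Test}$. There are constant variables $x_0,x_1,x_2,h$ and a variable $u$ with update $u:=u+h$. For each $J\subset\{1,\dots,d+400\}$ of size $d$, there is a separate copy of:

- a constant $d\times d$ matrix $U$;
- for each full word $a$, a vector $z_a\in\mathbb C^J$, stored as real and imaginary parts, with update $z_{a,j}:=e^{i\varphi_j}z_{a,j}$.

Put $M_a=UE_a$ and $\mathbf 1=(1,\dots,1)$. The conditions are
$$h>1,\qquad u>1,\qquad\det U>1,\qquad1>u(|z_{a,j}|^2-1)^2,$$
$$u\,|z_a-\mathbf 1|^{2d}+u^{201}\,|M_a^{\mathrm T}\operatorname{Im}z_a|^{200d}>1.\tag{3}$$
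All of them are polynomial inequalities over $\mathbb Z$.

### 3.3 From a Witness to Approximations

Fix a witness of the weak version. Since $u$ grows linearly, every $|z_{a,j}|$ equals $1$. Let $T$ be large, and work in the copy $J$ given by Lemma 5. Put
$$H=T^{1/20},\qquad\delta=HT^{1/2},\qquad R=T^{1-\varepsilon}.$$

**Lemma 6.** *For each full word $a$ there are $m_a\in\mathbb Z^J$ and $v_a\in V_0$ with*
$$\|m_a\cdot\varphi\|\ll T^{-d},\qquad m_a=M_av_a+O(T^{1/2}),\qquad R\ll|v_a|\ll T^{1+\varepsilon}.$$

*Proof.* Let $z_a=e^{i\theta}$ initially, and put
$$\Omega=\{\vartheta:\ |\vartheta|\le cT^{-1/2},\ |M_a^{\mathrm T}\vartheta|\le cT^{-1-\varepsilon}\}.$$
Suppose $0\le n\le2T^d$ and $\theta+n\varphi\in\Omega+2\pi\mathbb Z^J$. Since $\sin\vartheta=\vartheta+O(|\vartheta|^3)$, the left side of (3) is less than $1$ at step $n$, provided the constant $c$ is small. This cannot happen for a witness. So a translate of $[-T^d,T^d]\times\Omega$ misses the lattice $\{(n,n\varphi+2\pi p):n\in\mathbb Z,\ p\in\mathbb Z^J\}$.

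We use the transference theorem [4, Ch. XI]: if a translate of a symmetric convex body misses a lattice, then some nonzero linear form is integral on the lattice and is bounded on the body by a constant depending only on the dimension. Here the integral forms are
$$(s,\vartheta)\mapsto\frac{m\cdot\vartheta-s(m\cdot\varphi-2\pi m_0)}{2\pi},\qquad(m_0,m)\in\mathbb Z\times\mathbb Z^J.$$
We get $|m\cdot\varphi-2\pi m_0|\ll T^{-d}$, which forces $m\neq0$, and $|m\cdot\vartheta|\ll1$ on $\Omega$. By duality of norms, the last bound gives $m=M_av+O(T^{1/2})$ with $|v|\ll T^{1+\varepsilon}$. Lemma 5 gives $|m|>R$, so $|v|\gg R$. ∎

Call an integer combination of the $m_a$ *short* if its coefficients are $O(H)$. By Lemma 5,
$$\text{distinct short combinations are more than }R\text{ apart.}\tag{4}$$
For a word $w$, let $S_w$ be the set of sums $\sum n_am_a$ with integers $|n_a|\le H$, where $a$ runs over the full words beginning with $w$. Let $N_l$ be the least value of $\#S_w$ over the words of length $L-l$.

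**Lemma 7.** *Suppose that*
$$|p+qx_b|\ge T^{-1/4}\quad\text{for all }b\text{ and all integers }(p,q)\ne(0,0)\text{ with }|q|\le H.\tag{5}$$
*Then $N_{l+1}\gg N_l^2\,T^{2^l/300}$ for $0\le l<L$.*

*Proof.* Let $w$ have length $L-l-1$. Put $Y=\#S_w/N_l^2$ and $\Phi=UE_w$, which is injective on $V_{l+1}$.

Consider the $2^l$ full words $a=we_1a'$ in which $a'$ uses only $e_1$ and $e_2$. Each has an index $b$ with $|\pi_bv_a|\gg R$. Fix a $b$ that serves a set $I$ of $s\ge2^l/3$ of these words. For $a\in I$ put $y_a=E_{a'}v_a\in V_l$. The $y_a$ lie in different summands, so the $\pi_by_a$ are pairwise orthogonal.

Let $e$ be $f_b$ or $g_b$, and put $\Sigma_e=S_{we_2}+S_{we}$. A common element of $S_{we_2}-S_{we_2}$ and $S_{we}-S_{we}$ lies within $O(\delta)$ of both $\Phi e_2(V_l)$ and $\Phi e(V_l)$. These subspaces meet only in $0$. So the element has norm $O(\delta)$, and it is zero by (4). Hence $\#\Sigma_e\ge N_l^2$.

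Ruzsa's covering lemma [17, Lemma 2.14] says that a finite set $S$ is covered by at most $\#(S+\Sigma)/\#\Sigma$ translates of $\Sigma-\Sigma$. Since $S_{we_1}+\Sigma_e\subseteq S_w$, the set $S_{we_1}$ is covered by at most $Y$ translates of $\Sigma_e-\Sigma_e$.

For an integer vector $n\in[0,H]^I$, put $m(n)=\sum_{a\in I}n_am_a\in S_{we_1}$. Using both coverings, we find a set $\mathcal N$ of at least $H^s/Y^2$ such vectors whose $m(n)$ lie in a single translate for each $e$. Fix $n^\circ\in\mathcal N$ and put $y(n)=\sum(n_a-n_a^\circ)y_a$. For $n\in\mathcal N$,
$$m(n)-m(n^\circ)=\Phi(y(n),0)+O(\delta).$$
By the covering for $f_b$, this vector is also a sum of two short combinations of the forms $\Phi(0,y'')+O(\delta)$ and $\Phi(y',\pi_by')+O(\delta)$. Comparing components gives $y''=-\pi_by(n)+O(\delta)$. So some short combination equals $\Phi(0,\pi_by(n))+O(\delta)$. Likewise, the covering for $g_b$ gives one equal to $\Phi(0,x_b\pi_by(n))+O(\delta)$.

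Adding these, each pair $(n,n')\in\mathcal N^2$ gives a short combination
$$\Phi\big(0,\ \pi_by(n)+x_b\pi_by(n')\big)+O(\delta).$$
By (5) and orthogonality, the main terms of two different pairs are $\gg T^{-1/4}R$ apart. This is much larger than $\delta$, so the combinations are distinct. They lie within $O(\delta)$ of an $s$-dimensional ball of radius $O(HT^{1+\varepsilon})$. By (4),
$$(H^s/Y^2)^2\ll(HT^{2\varepsilon})^s.$$
Thus $Y^4\gg T^{s/25}$, and $Y\gg T^{2^l/300}$. ∎

*Proof of Theorem 1(1).* If (5) holds, Lemma 7 gives $N_L\gg T^{L2^L/600}=T^{40d/600}$. But (4) gives $N_L\ll(HT^{2\varepsilon})^d=T^{36d/600}$. So (5) fails for every large $T$, necessarily with $q\ne0$. Take $T=e^{4t}$. ∎

### 3.4 From Approximations to a Witness

*Proof of Theorem 1(2).* Take $h=2$ and initially $u=2$. We treat each copy $J$ separately. Apply Lemma 4 at scale $T^{1+2/d}$. For large $T$ and every $y$, it gives an integer pair $(m_*,m)$ with
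$$|m-y|\le T^{1+\eta},\qquad|m_*+m\cdot\varphi|\le T^{-d-1}.\tag{6}$$

*The matrix $U$.* Put $T_j=\exp((1+\eta)^j)$. Let $\mathbf e$ be a basis vector of $V_L$, that is, a copy of some basis vector $(b,\sigma,\nu)$ of $V_0$. Start with $c=2\mathbf e$ and run through the large $j\equiv\sigma\pmod{k_0}$. At each such $j$, apply (6) with $T=T_j$ and $y=T_j^{1+2\eta}c$. Call the resulting vector $m_j(\mathbf e)$, and replace $c$ by $m_j(\mathbf e)/T_j^{1+2\eta}$.

This step moves $c$ by at most $T_j^{-\eta}$. Let $U\mathbf e$ be the limit. Since $T_{j+k_0}^{-\eta}\le T_j^{-2}$,
$$m_j(\mathbf e)=T_j^{1+2\eta}U\mathbf e+O(1).\tag{7}$$
If the first $j$ is large enough, then $U$ is close to $2I$ and $\det U>1$.

*A relation for each scale.* Fix a full word $a$ and a large $j$. Write $T=T_j$ and $\sigma=j\bmod k_0$. The hypothesis at $t=2\log T$ gives $b$ and $p/q$ with $q^L\le T^\eta$ and $|x_b-p/q|\le T^{-2}$.

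Let $\mathbf e_\nu$ be the basis vector $(b,\sigma,\nu)$ of $V_0$, and let $\mathbf e_\nu^i$ be its copies in $V_L$. Then $E_a\mathbf e_\nu=\sum_i\alpha_i\mathbf e_\nu^i$ with $\alpha_i\in\{0,1,x_b,\dots,x_b^L\}$. Replacing $x_b$ by $p/q$ in $q^L\alpha_i$ gives an integer $\tilde\alpha_i=q^L\alpha_i+O(T^{\eta-2})$. By (7),
$$m^\nu:=\sum_i\tilde\alpha_i\,m_j(\mathbf e_\nu^i)=q^LT^{1+2\eta}M_a\mathbf e_\nu+O(T^\eta).$$
The same combination of the accompanying integers $m_*$ is an integer $m_*^\nu=O(T^{1+3\eta})$. Since $\eta k_1=2$, the pigeonhole principle gives integers $|n_\nu|\le T^\eta$, not all zero, with $\sum n_\nu m_*^\nu=0$. Then $m=\sum n_\nu m^\nu$ satisfies
$$m=M_av+O(T^{2\eta}),\qquad T\le|v|\ll T^{1+4\eta},\qquad|m\cdot\varphi|\ll T^{2\eta-d-1}.$$
In particular $m\ne0$, because $M_a$ is injective.

*The initial phase.* Let $z_a=e^{i\theta}$ initially. Suppose (3) fails at a step $n$ with $T_{j-1}^d\le u\le T_j^d$. Then $u^{1/d}\ge T^{1-\eta}$, and both terms of (3) are at most $1$. So $\theta+n\varphi$ is congruent modulo $2\pi$ to some $\vartheta$ with
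$$|\vartheta|\ll T^{-(1-\eta)/2},\qquad|M_a^{\mathrm T}\vartheta|\ll T^{-(1-\eta)(1+\varepsilon)}\le T^{-1-8\eta}.$$
Hence $\|m\cdot\theta\|\le|m\cdot\vartheta|+n|m\cdot\varphi|\ll T^{-4\eta}$, with a constant independent of $\theta$.

The set of such $\theta$ has measure $O(T_j^{-4\eta})$, which is summable in $j$. By the Borel–Cantelli lemma, almost every $\theta$ gives only finitely many failures. Choose such a $\theta$ for every $J$ and $a$, and advance the input past the last failure. ∎

## 4 Loops without Computable Witnesses

We store a run of Lemma 1 in three constant real vectors, called *registers*. Their successive rational approximations carry the states as $2$-adic valuations. $\mathtt{Test}$ forces two registers to be approximable at each scale, and Lemma 2 then forces a transition between their states. Three further vectors, called *clocks*, force the pair in use to keep changing in a fixed cyclic order.

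Fix $\mathcal C$, take $G$ from Lemma 2, and put
$$E(\xi,\xi',y)=G_1(\xi,\xi')^2+G_2(\xi,\xi')^2(|y|^2-1).$$
Let $D_0$ bound the degrees of $G_1,G_2,E$. Choose an integer $\lambda\ge20\kappa D_0^2$ so large that $K=\lfloor\lambda^2/(5\kappa)\rfloor$ satisfies
$$\mu:=\lambda^3/K<K/2.\tag{8}$$

### 4.1 Clocks

Put $N=\lambda^3-2$, $\omega=2^{1/(N+1)}$ and $\psi=(\omega,\dots,\omega^N)$. A *clock* is a point of the hyperplane
$$Z=\{\zeta\in\mathbb R^N:1+\zeta\cdot\psi=0\}.$$
Since $\omega$ is an algebraic integer of degree $N+1$, taking norms shows that $\psi$ satisfies (1) with exponent exactly $N$. In particular $Z$ has no rational point.

**Lemma 8.** *For $\zeta$ in a bounded part of $Z$ and large $s$, there are $r\in\mathbb Q^N$ and $\zeta'\in Z$ with*
$$\operatorname{den}r\ll e^{2s},\qquad|r-\zeta|\ll e^{-s},\qquad|r-\zeta'|\ll e^{-\lambda^3s}.$$

*Proof.* Lemma 4 with $T=e^s$ gives $m=e^{2s}\zeta+O(e^s)$ and $m_*+m\cdot\psi=O(e^{-Ns})$. Then $m_*=e^{2s}+O(e^s)$. Take $r=m/m_*$, and let $\zeta'$ be its projection to $Z$. ∎

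**Definition 3.** A clock $\zeta$ is *alive* at $t>0$ if some $r\in\mathbb Q^N$ has $\operatorname{den}r\le e^{t/K}$ and $|\zeta-r|_\infty\le e^{-t}$. The nonempty intervals $[K\log\operatorname{den}r,\ -\log|\zeta-r|_\infty]$ are its *windows*.

Windows are compact, and only finitely many begin below a given bound.

**Lemma 9.** *Every sufficiently late window $[s',s]$ has $s\le\mu s'$. Any other window of the same clock that ends at or after $s$ begins at or after $Ks/2$.*

*Proof.* Let $r$ define the window and put $q=\operatorname{den}r$. Then $|\zeta-r|\gg|1+r\cdot\psi|\gg q^{-N-1}$. So $s\le(N+2)\log q=\mu s'$ for large $q$.

If the other window has denominator $\tilde q$, the two rational points are distinct and both lie within $e^{-s}$ of $\zeta$. So $1/(q\tilde q)\le2e^{-s}$, and $\log\tilde q\ge s-s/K-\log2\ge s/2$. ∎

### 4.2 Main Construction

**Construction** $\mathtt{Loop}(\mathcal C)$

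**Step 1.** Introduce constant variables $\omega$, $\xi_b\in\mathbb R^D$, $y_b\in\mathbb R^3$ and $\zeta_b\in\mathbb R^N$. Call $\Xi_b=(\xi_{b+1},\xi_{b+2},y_b,\zeta_b)$ *mode $b$*.

**Step 2.** Choose a finite list $\mathcal P$ of integer polynomials in $(\xi,\xi',y,\zeta)$ such that:

- it contains all the variables, the polynomial $E$, and $\big(\sum_{i=1}^Nc^i\zeta^{(i)}\big)^K$ for $c=1,\dots,2N$, where $\zeta^{(i)}$ denotes a coordinate of $\zeta$;
- each member is a variable, an integer, or the sum or product of two earlier members;
- each member involves only $(\xi,\xi',y)$ and has degree at most $D_0$, or involves only $\zeta$ and has degree at most $K$.

**Step 3.** For each triple $(Q_0,Q_1,Q_2)\in\mathcal P^3$, take a copy of $\mathtt{Test}$ with its own variables, and substitute $Q_b(\Xi_b)$ for $x_b$.

**Step 4.** Require $\omega>1$, and require each coordinate of each $\xi_b$ to lie between $1$ and $2$. Impose the equations
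$$\omega^{N+1}=2,\qquad1+\zeta_b\cdot\psi=0,\qquad E(\xi_{b+1},\xi_{b+2},y_b)=0.$$
An equation $f=0$ is imposed by the condition $1-uf^2>0$, with $u$ taken from any copy of $\mathtt{Test}$.

**Step 5.** Let the guard be the conjunction of all these conditions, and perform all updates together.

### 4.3 Construct a Witness

**Lemma 10.** *If $\mathcal C\ne\emptyset$, the strict version of $\mathtt{Loop}(\mathcal C)$ has a witness.*

*Proof.* Take the run $(c^j)$ of Lemma 1(2), and put $t_j=\lambda^j$. Starting at a large index, we define each object below from the one whose index is smaller by three. Missing predecessors are replaced by $(3/2,\dots,3/2)$, a fixed unit vector, and a fixed point of $Z$, respectively.

*Registers.* Take an odd integer $q$ between $e^{3t_{j-1}}$ and $2e^{3t_{j-1}}$. Choose $\rho^{j+1}$ within $e^{-2t_{j-1}}$ of $\rho^{j-2}$, with $i$-th coordinate an odd multiple of $2^{c^{j+1}_i}/q$. This is possible because $|c^{j+1}|=o(t_{j-1})$. Then $\operatorname{ord}\rho^j=c^j$, and the $\rho^j$ stay close to $(3/2,\dots,3/2)$.

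*Sphere points.* Let $S_j$ be the sphere $|y|^2=1-G(\rho^j,\rho^{j+1})^2$. Its radius lies in $[\sqrt3/2,1]$. Let $y^*$ be the radial projection of $y^{j-3}$ to $S_j$. By Lemma 2(2), $S_j$ has a rational point $y^\circ$ with $\operatorname{den}y^\circ\ll e^{6D_0t_{j-1}}$. Changing its sign if necessary, assume $|y^\circ-y^*|\ge1/2$.

The reflection with normal $y^\circ-y^*$ sends $y^\circ$ to $y^*$. Use instead as normal an integer vector nearest to $e^{2t_{j-2}}(y^\circ-y^*)$, and let $y^j$ be the image of $y^\circ$. Then $y^j$ is a rational point of $S_j$. After the initial indices,
$$|y^j-y^{j-3}|\ll e^{-2t_{j-2}},\qquad\operatorname{den}y^j\ll e^{(6D_0+4)t_{j-1}}.$$

*Clocks.* Apply Lemma 8 to $\zeta^{j-3}$ with $s=2t_{j-2}$. We get a rational point $r^j$ and $\zeta^j\in Z$ with
$$\operatorname{den}r^j\ll e^{4t_{j-2}},\qquad|\zeta^j-\zeta^{j-3}|\ll e^{-2t_{j-2}},\qquad|r^j-\zeta^j|\ll e^{-2t_{j+1}}.$$

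*The limit.* Let $\xi_b$ be the limit of $\rho^j$ along $j\equiv b\pmod 3$. Let $y_b$ and $\zeta_b$ be the limits of $y^j$ and $\zeta^j$ along $j\equiv b+1$. With $\omega=2^{1/(N+1)}$, they satisfy Step 4.

For $b\equiv j-1$, the rational point $(\rho^j,\rho^{j+1},y^j,r^j)$ is within $O(e^{-2t_{j+1}})$ of $\Xi_b$. For large $j$, the value at this point of any $Q\in\mathcal P$ has denominator at most
$$\max\big(e^{20D_0^2t_{j-1}},\ e^{5Kt_{j-2}}\big)\le e^{t_j/\kappa}.$$
So every $Q(\Xi_b)$ is $(t,\kappa)$-approximable for $t\in[t_j,t_{j+1}]$. These intervals cover all large $t$. Theorem 1(2) now supplies the remaining variables of each copy of $\mathtt{Test}$. ∎

### 4.4 Correctness

Fix a witness of the weak version of $\mathtt{Loop}(\mathcal C)$. The equations of Step 4 hold, since $u\to\infty$. Call mode $b$ *active* at $t$ if $Q(\Xi_b)$ is $(t,5)$-approximable for every $Q\in\mathcal P$. For large $t$ the rational in question is unique, and we call it the *approximant*.

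**Lemma 11.** *For every large $t$ some mode is active. If mode $b$ is active at a large $t$, then $\zeta_b$ is alive at $t$, and the approximants $\rho,\rho'$ of $\xi_{b+1},\xi_{b+2}$ satisfy $\operatorname{ord}\rho\to\operatorname{ord}\rho'$.*

*Proof.* If each mode $b$ failed for some $Q_b$, the copy of $\mathtt{Test}$ for $(Q_0,Q_1,Q_2)$ would contradict Theorem 1(1).

Let mode $b$ be active, and let $(\rho,\rho',y,r)$ consist of the approximants of its coordinates. We claim that the approximant of each $Q(\Xi_b)$ is $Q(\rho,\rho',y,r)$. This is clear for variables and integers. If $Q$ is a sum or product of earlier members, compare its approximant with the sum or product of theirs. The difference is $O(e^{-t})$ and has denominator at most $e^{3t/5}$, so it is zero.

In particular $E(\rho,\rho',y)=0$, and Lemma 2(1) gives the transition.

It remains to bound $q=\operatorname{den}r$. Put $s_c=\sum_ic^ir_i$. By the claim, $\operatorname{den}s_c\le e^{t/(5K)}$ for $c=1,\dots,2N$. By Vandermonde's determinant, there is a fixed integer $\Delta\geq1$ such that the coordinates of $\Delta r$ are integer combinations of any $N$ of the $s_c$. So each prime power dividing $q$ divides $\Delta\operatorname{den}s_c$ for at least $N+1$ values of $c$. Therefore
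$$q^{N+1}\le\prod_{c=1}^{2N}\Delta\operatorname{den}s_c,$$
and $q\le\Delta^2e^{2t/(5K)}\le e^{t/K}$ for large $t$. ∎

**Lemma 12.** *The witness computes a member of $\mathcal C$.*

*Proof.* *The clocks take turns.* By Lemma 11, the windows of the three clocks cover all large $t$. Choose a late window $W_0$. Given $W_j$ with right end $s_j$, choose a window $W_{j+1}$ containing $s_j$ and all slightly larger numbers. It exists because the windows are closed and locally finite. Let $W_j$ belong to the clock $\zeta_{b_j}$, and let $\Gamma_j$ be the open gap from $s_j$ to the next window of that clock.

By Lemma 9 and (8),
$$s_j<s_{j+1}\le\mu s_j<Ks_j/2,\qquad\Gamma_j\supseteq(s_j,Ks_j/2).$$
So the numbers slightly above $s_{j+1}$ lie in $\Gamma_j\cap\Gamma_{j+1}\cap W_{j+2}$. Hence $b_j,b_{j+1},b_{j+2}$ are distinct, and $b_{j+1}-b_j$ is constantly $1$ or constantly $-1$.

Moreover, $W_{j+3}$ contains $s_{j+2}\le\mu^2s_j<(K/2)^2s_j$. So no window of that clock lies between $W_j$ and $W_{j+3}$. Thus $s_j\to\infty$, and every late gap of every clock is one of the $\Gamma_j$.

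*The gaps carry a run.* Mode $b_j$ is inactive on $\Gamma_j$, and both other modes contain $\xi_{b_j}$. So $\xi_{b_j}$ has an approximant at every $t\in\Gamma_j$. If $t\le t'\le t+1$, the approximants of a coordinate at $t$ and $t'$ differ by at most $2e^{-t}<e^{-(2t+1)/5}$, and are therefore equal. So the approximant is constant on $\Gamma_j$. Let $c^j$ be its vector of valuations.

At a point of $\Gamma_j\cap\Gamma_{j+1}$, the active mode must be $b_{j+2}$. If $b_{j+1}-b_j=-1$, Lemma 11 gives $c^{j+1}\to c^j$ for all $j$, which contradicts Lemma 1(1). So the difference is $1$, and $c^j\to c^{j+1}$ for all $j$.

*The witness computes the run.* Consider the large $t$ for which $e^{t/K}$ is rational. They form a dense subset of a half-line. For such $t$, the statement that $\zeta_b$ is not alive is a finite conjunction of strict inequalities $|\zeta_b-r|_\infty>e^{-t}$. When it is true, it can be verified from approximations to the witness.

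In that case $t$ lies in some $\Gamma_j$ with $b_j=b$. We find $c^j$ by searching, for each coordinate of $\xi_b$, for the unique rational with denominator at most $e^{t/5}$ at distance less than $2e^{-t}$. In this way we enumerate all late states of the run, and only states of the run. Their step counters put them in order. So the witness computes a tail of the run, and Lemma 1(3) applies. ∎

Every witness of the strict version is a witness of the weak version. Lemmas 10 and 12 therefore give our main result.

**Theorem 2.** *Let $\mathcal C$ be effectively closed. In both the strict and the weak version, $\mathtt{Loop}(\mathcal C)$ is nonterminating over $\mathbb R$ if and only if $\mathcal C\ne\emptyset$, and every witness computes a member of $\mathcal C$.*

The complete consistent extensions of Peano arithmetic form a nonempty effectively closed class $\mathcal C_{\rm PA}$. None of its members is computable, and each of them computes a member of every nonempty effectively closed class [16, 8]. A real has *PA degree* if it computes a member of $\mathcal C_{\rm PA}$.

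**Corollary 1.** *There is a loop $\mathtt{P_1}$, and also a loop $\mathtt{P_1'}$, that terminates on every computable input, in particular on every algebraic input, but is nonterminating over $\mathbb R$.*

*Proof.* Take $\mathtt{Loop}(\mathcal C_{\rm PA})$. ∎

**Corollary 2.** *Let $\mathbb F\subseteq\mathbb R$ be a field containing every real computable from finitely many of its elements. Termination over $\mathbb F$ and over $\mathbb R$ agree for all loops $\mathtt{P_1'}$ if and only if $\mathbb F$ contains a real of PA degree. For $\mathtt{P_1}$ this condition is necessary.*

*Proof.* A witness of $\mathtt{Loop}(\mathcal C_{\rm PA})$ over $\mathbb F$ computes a member of $\mathcal C_{\rm PA}$. The real with that sequence as its ternary digits lies in $\mathbb F$. This proves necessity.

Conversely, suppose a loop $\mathtt{P_1'}$ has a witness in some cube with rational corners. Describe the points of the cube by interleaved binary expansions. A violation $P_i(A^nX)<0$ is detected from finitely many bits. So the descriptions of witnesses form a nonempty effectively closed class, and a real of PA degree computes one of them. ∎

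**Remark 1.** The matrix of $\mathtt{Loop}(\mathcal C)$ is a direct sum of an identity matrix, blocks $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and rational plane rotations. All its eigenvalues have modulus $1$, and orbits grow at most linearly. Its dimension is enormous, and we have not tried to reduce it.

**Remark 2.** $\mathtt{Test}$ is one fixed loop, and the rest of the construction is effective in a machine for $\mathcal C$. Since emptiness of $\mathcal C$ is undecidable, the undecidability conjectured in [20] follows as a by-product.

## 5 Conclusion

We have shown that polynomial conditions can force every witness of a linear loop to compute a member of a prescribed nonempty effectively closed class. Hence no method that proves nontermination by producing an algebraic or computable input is complete for $\mathtt{P_1}$. For non-strict conditions, a real of PA degree always suffices to compute a witness, and for some loops nothing weaker does. Two questions are left open here: whether PA degrees also suffice for strict conditions, and in what dimension algebraic witnesses first cease to exist.

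## References

1. A. Baker: Approximations to the logarithms of certain rational numbers. *Acta Arith.* 10, 1964.
2. V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou and J.N. Tsitsiklis: Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* 255, 2001.
3. M. Braverman: Termination of integer linear programs. *CAV* 2006, LNCS 4144.
4. J.W.S. Cassels: *An Introduction to the Geometry of Numbers*. Springer, 1959.
5. J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine and J. Worrell: On the complexity of the escape problem for linear dynamical systems over compact semialgebraic sets. arXiv:2107.02060.
6. L. Dai and B. Xia: Non-termination sets of simple linear loops. arXiv:1206.0232.
7. E. Jeandel: On immortal configurations in Turing machines. *CiE* 2012.
8. C.G. Jockusch and R.I. Soare: $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.* 173, 1972.
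9. T. Karimov, E. Kelmendi, J. Ouaknine and J. Worrell: Multiple reachability in linear dynamical systems. arXiv:2403.06515.
10. A. Khintchine: Über eine Klasse linearer diophantischer Approximationen. *Rend. Circ. Mat. Palermo* 50, 1926.
11. D. Myers: Nonrecursive tilings of the plane II. *J. Symbolic Logic* 39, 1974.
12. E. Neumann, J. Ouaknine and J. Worrell: On ranking function synthesis and termination for polynomial programs. *CONCUR* 2020.
13. R. Rebiha, A.V. Moura and N. Matringe: Characterization of termination for linear loop programs. arXiv:1409.3184.
14. G. Rhin and P. Toffin: Approximants de Padé simultanés de logarithmes. *J. Number Theory* 24, 1986.
15. J. Robinson: Definability and decision problems in arithmetic. *J. Symbolic Logic* 14, 1949.
16. D. Scott: Algebras of sets binumerable in complete extensions of arithmetic. *Proc. Sympos. Pure Math.* 5, 1962.
17. T. Tao and V. Vu: *Additive Combinatorics*. Cambridge University Press, 2006.
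18. A. Tiwari: Termination of linear programs. *CAV* 2004, LNCS 3114.
19. X. Wang and H. Tan: The arithmetic of nontermination in linear constraint loops. arXiv:2612.23692.
20. B. Xia and Z. Zhang: Termination of linear programs with nonlinear constraints. arXiv preprint, April 2009.
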